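# Suboptimal Model Predictive Control with a Computation Governor: A Data-Rate Theorem for the Number of Optimizer Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation governor changes the reference command of Model Predictive Control (MPC) to save optimizer iterations. We study how large the saving can be in linear-quadratic MPC when the warm-started optimizer is known only to bound its error after $j$ iterations by $c\gamma^j$ times its initial error. The governor may choose the reference, the constraint tightening and the stopping time freely. It may also skip a time instant, in which case the input is held. Every governor that enforces the constraints for all such optimizers needs, in the worst case, an average of at least $\ln\rho(A)/\ln(1/\gamma)$ iterations per time instant, where $\rho(A)$ is the spectral radius of the plant. For stabilizable single-input plants the least achievable average is at most $h(A)/\ln(1/\gamma)$, where $h(A)$ is the topological entropy, whatever the horizon and weights. The least average tends to this value as $c\to\infty$, and equals it for every $c$ when there is one unstable eigenvalue. The upper bound is local and assumes an exact model. Examples show that governors which settle on the desired reference can be arbitrarily far from optimal, and that the limit in $c$ cannot be dropped.

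**Keywords:** Model Predictive Control, Suboptimality, Reference Governor, Topological Entropy, Lower Bounds

## 1 Introduction

When MPC runs on limited hardware, the optimizer is warm-started and stopped early. A Computation Governor (CG) reduces the remaining work by modifying the reference command [1,2].

Van Leeuwen and Kolmanovsky [1], building on Yang et al. [3], combine a CG with a constraint tightening that also serves as the stopping tolerance. Their analysis is stated for a class of optimizers. The Alternating Direction Method of Multipliers (ADMM) enters it through an error certificate derived from a linear convergence rate $\gamma$. They note that the procedure is conservative, and leave open how far it can be improved. Other studies analyze the closed loop under a fixed iteration budget or give budgets that suffice for stability [4–6]. We know of no earlier necessary condition that covers all governors.

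Our answer has the form of the data-rate theorem [7,8]: a feedback channel must supply information at the rate $h(A)$, the sum of $\ln|\lambda|$ over the unstable eigenvalues. Here an iteration is worth $\ln(1/\gamma)$. The counting proof of that theorem does not apply, because a governor knows the state exactly and selects from a continuum of references.

The closest earlier results concern multiplicative input errors. Elia and Mitter [9] and Fu and Xie [10] show that a single-input plant with relative input error $\delta$ is quadratically stabilizable exactly when $\delta<e^{-h(A)}$. Ranade and Sahai [11] find the corresponding limit for arbitrary controllers of scalar plants. In our setting the precision is chosen online, the error scales with the warm-start distance, and no Lyapunov function is prescribed. The choice of computation times can then carry information, as transmission times do in event-triggered control [12], and the entropy need not be a lower bound.

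The contributions, for stabilizable plants and optimizers with error factor $c\gamma^j$, are:

- (i) a spectral-radius lower bound for every governor;
- (ii) an entropy lower bound, with a correction that vanishes as $c\to\infty$;
- (iii) a local governor that matches (ii) in this limit for single-input plants, and matches (i) when the unstable modes are fully actuated;
- (iv) a scalar example in which every governor with the convergence properties stated in [1] loses a factor of order $\ln c$.

The lower bounds concern the optimizer class. They limit any guarantee derived from a convergence rate, but a particular algorithm such as ADMM may do better than its rate predicts.

Sections 2–4 give the notation, the MPC problem and the class of governors. Section 5 relates the warm start to the unstable modes. Section 6 contains the main results, and Section 7 the examples.

## 2 Notation

Norms are Euclidean, and $X^+$ is the pseudoinverse of $X$. Eigenvalues are counted with multiplicity, and
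$$h(A)=\sum_{|\lambda_i(A)|>1}\ln|\lambda_i(A)|,\qquad g=\ln(1/\gamma).$$
The controllability index of $(F,H)$ is the least $k$ for which $[H\ FH\ \cdots\ F^{k-1}H]$ has full row rank. It is zero for an empty system. We write $x_{k|t}$ for a prediction and $w_{j|t}$ for an optimizer iterate at time $t$.

## 3 MPC Tracking Problem

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^{n_x},\ u_t\in\mathbb R^{n_u}.\tag{1}$$
Its equilibria are $(x_v,u_v)=(G_xv,G_uv)$, where the stacked matrix $(G_x,G_u)$ is a basis of the null space of $[A-I\ \ B]$. The constraint sets $\mathcal X$ and $\mathcal U$ are given by two-sided bounds on $C_xx$ and $C_uu$. The following assumptions hold throughout.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact. The desired reference $v$ is constant and interior to the set $\mathcal V$ of permitted references. The pair $(x_v,u_v)$ satisfies the constraints strictly.

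**Assumption 2.** The pair $(A,B)$ is stabilizable.

**Assumption 3.** The weights satisfy $Q,R\succ0$, and $P$ is the stabilizing solution of the Riccati equation, with gain $K$.

Compactness implies that $C_x$ and $C_u$ have full column rank.

### 3.1 Tightened Constraints

As in [1], a modified reference $\hat v_t$ and a tightening $\Sigma_t\ge0$ define the problem
$$\min_\eta\ \|x_{N|t}-x_{\hat v_t}\|_P^2+\sum_{k=0}^{N-1}\Big(\|x_{k|t}-x_{\hat v_t}\|_Q^2+\|u_{k|t}-u_{\hat v_t}\|_R^2\Big)\tag{2}$$
subject to (1), $x_{0|t}=x_t$, and $\underline d+\Sigma_t\vec1\le s\le\overline d-\Sigma_t\vec1$. Here $N\ge1$ and $\eta$ is the input sequence. The slack vector $s$ stacks $C_uu_{0|t},\dots,C_uu_{N-1|t}$ and $C_xx_{1|t},\dots,C_xx_{N|t}$, and $\underline d,\overline d$ are the corresponding bounds.

### 3.2 Suboptimality

The optimizer state is $w=(\eta,s,\mu)$, where $\mu$ holds any multipliers. The matrix $\Xi$ selects the first input from the block $\eta$. The solution $w_t^*$ of (2) is a Borel function of $(x_t,\hat v_t,\Sigma_t)$, and its block $\mu$ vanishes when no constraint is active. The ADMM formulation in [1] has this form. The warm-start distance is
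$$\Lambda_t=\|w_{0|t}-w_t^*\|.$$

**Definition 1.** For $0<\gamma<1$ and $c\ge1$, the class $\mathcal O(\gamma,c)$ consists of all rules, possibly dependent on time and past data, whose iterates satisfy
$$\|w_{j|t}-w_t^*\|\le c\,\gamma^j\Lambda_t.\tag{3}$$
An optimizer is *q-linear* if each iteration multiplies the error norm by at most $\gamma$. It then belongs to $\mathcal O(\gamma,1)$.

**Remark 1.** A q-linear optimizer satisfies $\|w_{j|t}-w_t^*\|\le\frac{\gamma}{1-\gamma}\|w_{j|t}-w_{j-1|t}\|$. Constant multiples of this bound supply the error certificate and residual required in [1, Remark 1]. Values $c>1$ arise, for instance, when the contraction holds in a weighted norm.

## 4 Computation Governor

We allow any governor that fits the following loop. As in [1], the optimizer state is initially zero, so $u_{-1}=0$.

> **Algorithm 1** (time $t\ge0$)
> 1. The governor selects $\hat v_t\in\mathcal V$ and $\Sigma_t\ge0$.
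> 2. The optimizer state left from time $t-1$ becomes $w_{0|t}$.
> 3. The optimizer iterates on (2) until the governor stops it, after $\hat j_t\ge0$ iterations.
> 4. The input $u_t=\Xi w_{\hat j_t|t}$ is applied.

The governor's decisions are arbitrary Borel functions of all states and iterates seen so far, and its own computations are free. An instant with $\hat j_t\ge1$ is a *call*. Without a call, $u_t=u_{t-1}$. The scheme of [1] is the special case in which $\hat v_t$ moves monotonically toward $v$ and the stopping tolerance is $\Sigma_t$.

**Definition 2.** A governor is *safe* on an open ball of initial states if the following holds for every $x_0$ in the ball and every optimizer in $\mathcal O(\gamma,c)$: all calls are feasible and terminate, and $(x_t,u_t)\in\mathcal X\times\mathcal U$ for all $t$. Its *load* is the supremum, over these states and optimizers, of
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\hat j_t .$$
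We denote by $\ell^*(\gamma,c)$ the infimum of the load over all balls and all governors safe on them.

## 5 Unstable Modes and the Warm Start

For $\sigma\ge0$, choose a real matrix $\Pi_\sigma$ of full row rank with $\Pi_\sigma A=A_\sigma\Pi_\sigma$, where $A_\sigma$ has exactly the eigenvalues of $A$ of modulus greater than $e^\sigma$. Put $B_\sigma=\Pi_\sigma B$. By Assumption 2, $(A_\sigma,B_\sigma)$ is controllable. Let $\nu(\sigma)$ be its controllability index, and define
$$\bar h(A,B)=\int_0^\infty\nu(\sigma)\,d\sigma.\tag{4}$$

Suppose that $\rho(A)>1$. Let $n$ be the order of $A_0$ and $m=\operatorname{rank}B_0\ge1$. We choose coordinates in which $\vartheta=\|A_0^{-1}\|<1$. Define
$$b=(A_0-I)^{-1}B_0,\qquad p_t=\Pi_0x_t+bu_{t-1},\qquad \Delta_t=u_t-u_{t-1}.$$
Thus $p_t$ is the unstable part of the deviation from the equilibrium of the held input. Since $B_0+b=A_0b$,
$$p_{t+1}=A_0(p_t+b\Delta_t).\tag{5}$$
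Under a safe governor, $p_t$ is bounded by a constant.

The next lemma shows that, when the stored slack is exact, no choice of reference or tightening makes the warm start accurate while $p_t$ is large.

**Lemma 1.** *Let $L=A_0^{-1}[-B_0C_u^+\ \ \Pi_0C_x^+]$ and $\chi_0=(1-\vartheta)/\|L\|$. Suppose that every call ends with the block $s$ equal to its optimal value. Then $\Lambda_t\ge\chi_0\|p_t\|$ at every call.*

*Proof.* Applied to the entries $(C_uu_{0|t},C_xx_{1|t})$ of $w_t^*$, the matrix $L$ returns $\Pi_0x_t$. At the first call the stored slack is zero and $p_t=\Pi_0x_t$, so $\|p_t\|\le\|L\|\Lambda_t$.

At a later call, let $t'=t-k$ be the time of the preceding call. Then $\|\Pi_0(x_t-x_{t'})\|\le\|L\|\Lambda_t$. The input equals $u_{t'}$ on $[t',t)$, so (5) gives
$$\Pi_0x_t+bu_{t'}=p_t=A_0^k(\Pi_0x_{t'}+bu_{t'}).$$
Hence $\Pi_0(x_t-x_{t'})=(I-A_0^{-k})p_t$, whose norm is at least $(1-\vartheta)\|p_t\|$. ∎

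## 6 Bounds on the Number of Iterations

### 6.1 Lower Bounds

#### 6.1.1 The Spectral Radius

The first bound adapts the scalar argument for multiplicative input errors [11] to the variable $p_t$.

**Theorem 1.** *Suppose that $\rho(A)>1$. There is a q-linear optimizer such that, for every governor that is safe on a ball and every $x_0$ in that ball outside a proper subspace,*
$$\sum_{t<T}\hat j_t\ \ge\ \frac{T\ln\rho(A)-C(x_0)}{g}\qquad\text{for all }T\ge1,$$
*where $C(x_0)$ is finite and independent of the governor.*

*Proof.* Let $f$ be a complex row vector with $fA_0=\lambda f$ and $|\lambda|=\rho(A)$. Put $q_t=fp_t$, and take $x_0$ with $q_0=f\Pi_0x_0\neq0$. Consider the iterates
$$w_{j|t}=w_t^*\pm\gamma^j(w_{0|t}-w_t^*),\qquad j\ge1,$$
which are q-linear for any choice of signs.

Let $\Delta^*=\Xi(w_t^*-w_{0|t})$ and $a=\gamma^j$. Stopping at iteration $j$ gives $q_{t+1}=\lambda q^\pm$, where $q^\pm=q_t+(1\mp a)fb\Delta^*$. We have
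$$\frac{1+a}{2}\,q^+-\frac{1-a}{2}\,q^-=aq_t,$$
so $\max(|q^+|,|q^-|)\ge a|q_t|$. At each iteration the optimizer takes the sign that attains this maximum.

Whenever the governor stops, including at $j=0$, it follows that $|q_{t+1}|\ge\rho(A)\gamma^{\hat j_t}|q_t|$. Therefore
$$|q_T|\ge\rho(A)^T\gamma^{\sum_{t<T}\hat j_t}|q_0|.$$
Safety bounds $|q_T|$ by a constant that depends only on the plant and the constraints. Taking logarithms proves the claim. ∎

#### 6.1.2 The Entropy

Theorem 1 follows one mode. To make the contributions of different modes add, we use a single randomized optimizer. Let $\omega_0,\omega_1,\dots$ be independent and uniform on the unit ball of the row space of $b$, and set
$$w_{j|t}=w_t^*+c\,\gamma^j\Lambda_t\,\Xi^T\omega_t,\qquad j\ge1.\tag{6}$$
Every realization of (6) belongs to $\mathcal O(\gamma,c)$ and is q-linear if $c=1$. Its slack block is exact, so Lemma 1 applies. The governor may know the rule (6), but not the future draws.

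Let $x_0$ be uniform on a ball on which the governor is safe, independently of the $\omega_t$. The key estimate says that the law of $p_t$ spreads at nearly the entropy rate once each trajectory is discounted by the iterations spent on it.

**Lemma 2.** *Suppose that $\rho(A)>1$, $\chi=c\chi_0\ge1$ and $0<\epsilon\le1/2$. Let*
$$W_t=\gamma^{(1+\epsilon)m\sum_{i<t}\hat j_i},\qquad X=h(A)-\epsilon\ln\|A_0\|-\frac{C_1\chi^{\epsilon-m}}{\epsilon^2g},$$
*where $C_1$ is a suitable constant depending only on $(A,B)$. There is $M<\infty$ such that, for all $t$, the measure $\mathcal E\mapsto\mathbb E[W_t\mathbf 1\{p_t\in\mathcal E\}]$ on $\mathbb R^n$ has a density*
$$F_t(p)\le Me^{-Xt}\|p\|^{-\epsilon}.$$

The proof is in Appendix A.

**Theorem 2.** *Suppose that $\rho(A)>1$ and $\chi=c\chi_0\ge1$. For every safe governor, with $x_0$ and the optimizer as above, almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\hat j_t\ \ge\ \frac{h(A)-C_0(1+1/g)\chi^{-1/3}}{m\,g},\tag{7}$$
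*where $C_0$ depends only on $(A,B)$.*

*Proof.* By safety, $p_T$ lies in a fixed ball, on which $\|p\|^{-\epsilon}$ is integrable. Lemma 2 gives $\mathbb E W_T\le M'e^{-XT}$ for some finite $M'$. For $\delta>0$, Markov's inequality yields
$$\Pr\Big\{(1+\epsilon)mg\sum_{t<T}\hat j_t\le(X-\delta)T\Big\}\le M'e^{-\delta T}.$$
By the Borel–Cantelli lemma, the left side of (7) is almost surely at least $X/((1+\epsilon)mg)$. Since $X\le h(A)$, this is at least $(X-\epsilon h(A))/(mg)$.

Take $\epsilon=\frac12\chi^{-1/3}$. Then $\chi^\epsilon\le e^{3/(2e)}<2$, so the last term of $X$ is at most $8C_1\chi^{-1/3}/g$ in magnitude. This gives (7). ∎

### 6.2 A Matching Governor

The governor below makes a short burst of calls and then holds the input for a long time. Within a burst, each call corrects the observed errors of the earlier ones. An early error can therefore be steered into the slowly growing modes, and only the last call needs the precision dictated by $\rho(A)$.

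**Theorem 3.** *There is a ball centered at $x_v$ with the following property. For all $\gamma\in(0,1)$, $c\ge1$ and $\delta>0$, some governor is safe on this ball and has load at most*
$$\frac{\bar h(A,B)+\delta}{g}.$$
*Under this governor, $(x_t,u_t,\hat v_t)\to(x_v,u_v,v)$ exponentially.*

*Proof.* We measure $x,u,\hat v$ and $w$ from their values at the desired equilibrium, and take $\Sigma_t=0$.

*Step 1: requesting an input.* For small $(x,\hat v)$, no constraint of (2) is active. Then $w^*$ is linear in $(x,\hat v)$, and
$$\Xi w^*=-Kx+J\hat v,\qquad J=G_u+KG_x.$$
The matrix $J$ is square because $[A-I\ \ B]$ has full row rank. If $J\hat v=0$, then $(A-BK)G_x\hat v=G_x\hat v$. This forces $G_x\hat v=0$, hence $G_u\hat v=0$ and $\hat v=0$. So $J$ is invertible, and the governor can make any small input $u^\circ$ optimal by choosing $\hat v=J^{-1}(u^\circ+Kx)$.

*Step 2: growth rates.* The vector $\zeta_t=(x_t,u_{t-1})$ obeys
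$$\zeta_{t+1}=\mathcal A\zeta_t+\mathcal B\Delta_t,\qquad \mathcal A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B\\I\end{bmatrix}.$$
This pair is stabilizable. Indeed, suppose $(f,f')$ is a left eigenvector with $|\lambda|\ge1$ and $fB+f'=0$. Then $f'=0$, $fB=0$ and $fA=\lambda f$, contrary to Assumption 2.

Let $\mathcal S_\varrho$ be the spectral subspace of $\mathcal A$ for the eigenvalues of modulus at most $\varrho$, and let $\mathcal S_-$ be the one for modulus less than 1. Let $\mathcal R_k$ be the range of $[\mathcal B\ \cdots\ \mathcal A^{k-1}\mathcal B]$, with $\mathcal R_0=\{0\}$. Fix $k_0$ such that $\mathcal R_{k_0}+\mathcal S_-$ is the whole space. For $1\le k\le k_0$, let $\varrho_k$ be the least $\varrho\ge1$ for which $\mathcal R_{k-1}+\mathcal S_\varrho$ is the whole space.

For $\sigma\ge0$, the map $\zeta\mapsto\Pi_\sigma x+(A_\sigma-I)^{-1}B_\sigma u$ has kernel $\mathcal S_{e^\sigma}$. It takes $(\mathcal A,\mathcal B)$ to $(A_\sigma,A_\sigma(A_\sigma-I)^{-1}B_\sigma)$, whose controllability index is $\nu(\sigma)$. Hence $\nu(\sigma)\le k_0$, and $\varrho_k>e^\sigma$ exactly when $\nu(\sigma)\ge k$. Integrating over $\sigma$ gives
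$$\sum_{k=1}^{k_0}\ln\varrho_k=\bar h(A,B).\tag{8}$$

By these definitions, there are matrices $H_i$ and $H_{ik}$ such that
$$E_0=\mathcal A^{k_0}+\sum_{i=1}^{k_0}\mathcal A^{i-1}\mathcal BH_i,\qquad E_k=\mathcal A^{k-1}\mathcal B+\sum_{i<k}\mathcal A^{i-1}\mathcal BH_{ik}$$
have ranges in $\mathcal S_-$ and $\mathcal S_{\varrho_k}$, respectively. Put $\delta'=\delta/(2k_0)$. There are $C_2$ and $\varrho_0<1$, independent of $\delta$, and $C_\delta\ge1$ such that for all $\tau\ge0$,
$$\|\mathcal A^\tau E_0\|\le C_2\varrho_0^\tau,\qquad\|\mathcal A^\tau E_k\|\le C_\delta(\varrho_ke^{\delta'})^\tau.$$

*Step 3: one cycle.* A cycle consists of $k_0$ consecutive calls, labeled $k_0,\dots,1$ in that order, followed by $T$ instants without a call. Suppose it starts at $\zeta$ with $\|\zeta\|\le Z$.

Let $e_k$ be the applied input minus the requested input at call $k$. The governor knows $e_k$ once that call ends. At call $i$ it requests the increment
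$$H_i\zeta+\sum_{k>i}H_{ik}e_k.$$
The state after the burst is then $\zeta'=E_0\zeta+\sum_kE_ke_k$.

Call $k$ is run until $\|w-w^*\|\le\epsilon_kZ$ is guaranteed, where
$$\epsilon_k=\frac{(\varrho_ke^{\delta'})^{-T}}{4k_0C_\delta}.$$
Then $\|e_k\|\le\epsilon_kZ$, and
$$\|\mathcal A^\tau\zeta'\|\le\big(C_2\varrho_0^\tau+\tfrac14\big)Z\qquad(0\le\tau\le T).$$
For large $T$, the next cycle therefore starts with the bound $Z/2$.

Since $\epsilon_k\le1$, the states, inputs, references, solutions $w^*$ and returned iterates of the cycle all have norm at most $C_3Z$. The constant $C_3\ge1$ is independent of $\gamma,c,\delta$ and $T$. If the first bound $Z_0$ is small, Step 1 thus applies at every call and the constraints hold at all times.

To start the induction, take $x_0$ in a sufficiently small ball and make one call with the desired reference. A fixed number of iterations then gives $\|\zeta_1\|\le Z_0$ and $\|w\|\le Z_0$. Halving $Z$ in each cycle gives exponential convergence.

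*Step 4: iteration count.* Each warm start comes from the current cycle, the preceding cycle or the initial call, so $\Lambda_t\le3C_3Z$. By (3), it suffices to use $\lceil\ln(3cC_3/\epsilon_k)/g\rceil$ iterations at call $k$. By (8), a cycle of length $T+k_0$ costs
$$\frac{T(\bar h(A,B)+\delta/2)}{g}+O(1)$$
iterations, where the last term does not depend on $T$. Taking $T$ large completes the proof. ∎

**Corollary 1.** *Suppose that $\rho(A)>1$. For every horizon and all weights satisfying Assumption 3,*
$$\ln\rho(A)\le g\,\ell^*(\gamma,c)\le\bar h(A,B).$$

*(a) If $m=1$, in particular for a single-input plant, then for $c\ge\max(1,1/\chi_0)$,*
$$h(A)-C_0(1+1/g)(c\chi_0)^{-1/3}\ \le\ g\,\ell^*(\gamma,c)\ \le\ h(A).$$
*Consequently,*
$$\lim_{c\to\infty}\ell^*(\gamma,c)=\frac{h(A)}{\ln(1/\gamma)}.$$

*(b) If $m=n$, in particular if there is one unstable eigenvalue, then $\ell^*(\gamma,c)=\ln\rho(A)/\ln(1/\gamma)$ for every $c\ge1$. The same value is obtained when only q-linear optimizers are allowed.*

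*Proof.* If $m=1$, then $\nu(\sigma)$ is the order of $A_\sigma$, so $\bar h=h$. If $m=n$, then $\nu(\sigma)=1$ for $\sigma<\ln\rho(A)$ and $\nu(\sigma)=0$ otherwise, so $\bar h=\ln\rho(A)$. Apply Theorems 1–3. ∎

**Remark 2.** Multiplying $C_x$, $C_u$ and their bounds by a common positive factor leaves the constraints unchanged and multiplies $\chi_0$ by that factor. For single-input plants, $h(A)/g$ is therefore also the least bound valid for q-linear optimizers in all units of the slack variables.

**Remark 3.** Theorem 3 shows that the lower bounds are sharp, but it is not a practical design. It uses the reference as a control variable, concentrates the work in bursts, and relies on the absence of disturbances during long holds. Its locality is less restrictive: any safe scheme that reaches the ball can be run first without changing the load.

## 7 Examples

### 7.1 The Plant of van Leeuwen and Kolmanovsky

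The example in [1] has
$$A=\begin{bmatrix}1&0.3\\0.01&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.01\end{bmatrix},\qquad\gamma=0.999.$$
The eigenvalues are $1\pm\sqrt{0.003}$, so Corollary 1(b) gives
$$\ell^*=\frac{\ln(1+\sqrt{0.003})}{\ln(1/0.999)}\approx53.3 .$$
No governor, tightening law or stopping rule can guarantee a smaller average for all q-linear optimizers with this rate. In particular, a fixed budget must be at least 54 iterations. If $\gamma$ is read as the contraction over two iterations, the value of $\ell^*$ doubles.

For scale, [1] reports an average of 311 iterations. That figure comes from a finite ADMM simulation, so the comparison is only indicative.

### 7.2 Governors That Settle

The convergence results stated in [1] have $\hat v_t=v$ after finitely many steps, $\Sigma_t\to0$ and $x_t\to x_v$. These properties alone can rule out a load close to $\ell^*$.

**Proposition 1.** *Let $A=2$, $B=Q=R=1$ and $v=0$. A safe governor that has these three properties in every run has load at least $\ln c/(3g)$, whereas $\ell^*(\gamma,c)=\ln2/g$.*

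*Proof.* Take $x_0\ne0$. The optimizer returns $w_{0|t}$ if $\Lambda_t=0$ or $c\gamma^j\ge1$. Otherwise it returns $w_t^*+\Xi^Te$ with
$$|e|\le\min(c\gamma^j\Lambda_t,\ |x_t|/10),$$
and a call that ends in this way is called *effective*. The value $e$ is chosen so that the state would never vanish if the resulting input were held. This excludes only countably many values. The optimizer belongs to $\mathcal O(\gamma,c)$, and $x_t\ne0$ for all $t$.

A constant input cannot drive a nonzero state of this plant to zero asymptotically, so there are infinitely many effective calls. For large $t$ the optimal input is $-Kx_t$ with $K=(1+\sqrt5)/2$. A late effective call therefore applies $-K'x_t$ with $K'\in[3/2,7/4]$. Until the next effective call,
$$|x_{t+k}|=\big|K'-2^k(K'-1)\big|\,|x_t|\ge\tfrac18\,2^k|x_t|,\qquad k\ge1.$$
If $n_T$ effective calls occur before time $T$, then $|x_T|$ is at least a positive constant times $2^T8^{-n_T}$ for large $T$. Boundedness gives $\liminf n_T/T\ge1/3$. Each effective call takes more than $\ln c/g$ iterations. The value of $\ell^*$ follows from Corollary 1(b). ∎

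### 7.3 The Value of Timing

The limit in Corollary 1(a) is necessary. For a slowly growing oscillation, waiting for the right phase lets one call remove two unstable modes.

**Proposition 2.** *Let $A$ be $r$ times the planar rotation by one radian, with $1<r\le2$. Let $b=(1,0)^T$, $B=(A-I)b$, $Q=I$, $R=1$ and $v=0$. Fix $N$, $\gamma$, $c$ and the constraints. Then*
$$\lim_{r\downarrow1}\frac{g\,\ell^*(\gamma,c)}{h(A)}=\frac12.$$

*Proof.* Here $h(A)=2\ln r$, so Theorem 1 gives the lower bound. For the upper bound, use $p_t=x_t+bu_{t-1}$ and fix $0<\epsilon<1/8$. Since $\pi$ is irrational, there is $T_\epsilon$, independent of $r$, such that any $T_\epsilon$ consecutive instants without a call include one at which $p_t$ is within angle $\epsilon$ of the line $\mathbb Rb$. We call such an instant *aligned*, and regard $p_t=0$ as aligned.

At an aligned instant with $\|p_t\|\le Z$, request $\Delta_t=-b^Tp_t$ with tolerance $\epsilon Z$. This leaves $\|p_t+b\Delta_t\|\le2\epsilon Z$. Put
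$$T=\left\lfloor\frac{\ln(1/(4\epsilon))}{\ln r}\right\rfloor,$$
which exceeds $T_\epsilon$ when $r$ is near 1. Make the next call at an aligned instant between $T-T_\epsilon$ and $T$ steps later. At that instant $\|p\|\le Z/2$.

The input increments are summable. For small $x_0$, the run therefore stays in the region of Step 1 of Theorem 3 and is safe.

Between successive calls, the state and the requested input change by $O(Z)$, and hence so do $\hat v$ and $w^*$. Thus $\Lambda_t\le C_4Z$. The constant $C_4$ is independent of $\epsilon$ and $r$, because $K$, $J^{-1}$ and the linear solution map are continuous in $r\in[1,2]$. Each call takes at most $1+\ln(cC_4/\epsilon)/g$ iterations, so
$$\limsup_{r\downarrow1}\frac{g\,\ell^*}{\ln r}\le\frac{g+\ln(cC_4/\epsilon)}{\ln(1/(4\epsilon))}.$$
Letting $\epsilon\to0$ proves the claim. ∎

## 8 Conclusion

For an optimizer known only through a linear convergence bound, a computation governor can locally remove the effect of the horizon, the weights and the constant $c$ from the long-run iteration count. It cannot remove the cost of instability. For single-input plants that cost is $h(A)/\ln(1/\gamma)$ iterations per time instant in the limit of large $c$, and it has this value for every $c$ when one eigenvalue is unstable. We have not determined the exact load for fixed $c$ and general unstable spectra. For general multi-input plants, a gap remains between the limiting lower bound $\max(\ln\rho(A),h(A)/m)/g$ and the upper bound $\bar h(A,B)/g$.

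## Appendix A: Proof of Lemma 2

In this appendix, $C$ denotes constants that depend only on $(A,B)$. The symbol $dz$ denotes Lebesgue measure on the range of $b$, which has dimension $m$.

The vector $p_0=\Pi_0x_0$ has a bounded density with bounded support, so the claim holds at $t=0$ for some $M$. Suppose that $F_t(p)\le M_t\|p\|^{-\epsilon}$.

*The discounted law of one increment.* Let $z_t=b\Delta_t$, and condition on $x_0,\omega_0,\dots,\omega_{t-1}$. This fixes $p_t$, $W_t$ and the decision whether to call. If there is a call, it also fixes $w_t^*$ and $\Lambda_t$. If there is no call, or if $\Lambda_t=0$, then $z_t=0$.

Otherwise put $S=c\Lambda_t$ and $\Delta^*=\Xi(w_t^*-w_{0|t})$, so that $\|\Delta^*\|\le S$. On the event $\{\hat j_t=j\}$,
$$z_t=b\Delta^*+S\gamma^j\,b\,\omega_t.$$
For fixed $j$, the right side has density at most $C(S\gamma^j)^{-m}$ and is supported on $\|z\|\le2\|b\|S$. Restricting to the event $\{\hat j_t=j\}$ can only decrease this density, whatever the stopping rule.

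By Lemma 1, $S\ge\chi\|p_t\|$. On the support we therefore have
$$S^{-m}\le C\max(\chi\|p_t\|,\|z\|)^{-m}.$$
Multiply the density by $\gamma^{(1+\epsilon)mj}$ and sum over $j\ge1$, using $\sum_{j\ge1}\gamma^{\epsilon mj}\le1/(\epsilon g)$. In all cases, the conditional law of $z_t$, weighted by $W_{t+1}/W_t$, is at most the unit mass at zero plus
$$\frac{C}{\epsilon g}\cdot\frac{dz}{\max(\chi\|p_t\|,\|z\|)^m}.\tag{A1}$$
This bound depends on the past only through $p_t$.

*The effect on the density.* By (A1) and Fubini's theorem, the law of $p'=p_t+z_t$, weighted by $W_{t+1}$, has a density
$$F'(p')\le M_t\|p'\|^{-\epsilon}+\frac{CM_t}{\epsilon g}\int\frac{\|p'-z\|^{-\epsilon}\,dz}{\max(\chi\|p'-z\|,\|z\|)^m}.\tag{A2}$$
Since $\chi\ge1$ and $\|p'-z\|+\|z\|\ge\|p'\|$,
$$\max(\chi\|p'-z\|,\|z\|)\ge\tfrac13\big(\chi\|p'-z\|+\|p'\|\big).$$
Moreover, $\|p'-z\|\ge\|z-z_0\|$, where $z_0$ is the orthogonal projection of $p'$ onto the range of $b$. Use polar coordinates about $z_0$ and substitute $\tau=\chi\|z-z_0\|/\|p'\|$. The integral in (A2) is then at most
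$$C\chi^{\epsilon-m}\|p'\|^{-\epsilon}\int_0^\infty\frac{\tau^{m-1-\epsilon}}{(1+\tau)^m}\,d\tau\ \le\ C\chi^{\epsilon-m}\|p'\|^{-\epsilon}\Big(\frac1{m-\epsilon}+\frac1\epsilon\Big).$$
The last factor is at most $2/\epsilon$. Hence, for a constant $C_1$ depending only on $(A,B)$,
$$F'(p')\le M_t\Big(1+\frac{C_1\chi^{\epsilon-m}}{\epsilon^2g}\Big)\|p'\|^{-\epsilon}.$$

*The plant step.* By (5), $p_{t+1}=A_0p'$. Since $|\det A_0|=e^{h(A)}$ and $\|A_0^{-1}p\|\ge\|p\|/\|A_0\|$,
$$F_{t+1}(p)=e^{-h(A)}F'(A_0^{-1}p)\le M_t\,e^{-h(A)}\|A_0\|^\epsilon\Big(1+\frac{C_1\chi^{\epsilon-m}}{\epsilon^2g}\Big)\|p\|^{-\epsilon}\le M_te^{-X}\|p\|^{-\epsilon}.$$
Induction on $t$ proves the lemma. ∎
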